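# Minimum-Indegree Permutation Discovery under Latent Confounding and Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Every permutation of a set of variables induces a minimal independence map, which is a directed acyclic graph (DAG). We ask how small the maximum indegree of this DAG can be made with a given number of conditional independence tests. Let $p$ be the number of observed variables and $d$ the optimum. We first show that, under faithfulness, the minimum-degree heuristic run on moral subgraphs always attains $d$, even with arbitrary latent confounding. It uses $O(p^2+pd^2)$ tests, which is optimal among deterministic algorithms. We then show that selection bias changes the answer. We give an algorithm with search depth $w$ that uses $O(p^{w+4})$ tests and attains indegree $d+d(d+1)/(w+1)$, and we prove that no algorithm with this many tests improves the guarantee by more than a constant factor. Under selection, attaining $d$ exactly takes $p^{d\pm O(1)}$ tests, and the best approximation ratio achievable with polynomially many tests is $\Theta(\sqrt p)$.

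## 1 Introduction

Ordering-based methods learn a DAG by searching for a permutation whose minimal independence map (IMAP) is sparse (Raskutti and Uhler, 2018; Solus et al., 2021). Squires et al. (2020) proposed to build this permutation backwards, marginalizing one variable at a time and tracking the undirected graph of the remaining variables, which they call the *moral subgraph*. Their Removal-Fill-Degree (RFD) algorithm looks ahead to depth $w$, and in their experiments it yields fewer edges than the Minimum-Degree (MD) rule. They give no worst-case guarantee for the output of either method.

**Measuring sparsity by indegree.** We study the maximum indegree of the IMAP, which we call the *width* of the permutation. The width determines the largest regression or conditional probability table that has to be fitted. It is also the quantity that MD greedily controls. We ask what width elimination on moral subgraphs can guarantee, and how much additional depth improves it. The answer depends on the type of hidden variable.

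| Hidden variables | Tests | Width guaranteed | Lower bound |
|---|---|---|---|
| None, or latent only | $O(p^2+pd^2)$ | $d$ (Theorem 1) | $\Omega(p^2+pd^2)$ tests for deterministic algorithms (Theorem 4) |
| Latent and selection | $O(p^{w+4})$ | $d+\frac{d(d+1)}{w+1}$ (Theorem 2) | width $\frac d2\lfloor\frac{d+1}{w+2}\rfloor-1$ with $o(p^{w+1})$ tests (Theorem 3) |
| Latent and selection | $O(p^{d+4})$ | $d$ (Theorem 2) | $\Omega(p^{d-2})$ tests (Theorem 3) |

Thus, without selection, no lookahead is needed. With selection, the best guarantee at depth $w$ is $\Theta(d+d^2/w)$. This trade-off is our main result.

**Organization of the paper.** Section 2 fixes notation and reviews related work. Section 3 determines the optimal width and shows which eliminations are safe. Section 4 analyzes MD and our algorithm for selection. Section 5 contains the lower bounds.

## 2 Background and Related Work

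**DAGs, tests and IMAPs.** Let $\mathcal D$ be a DAG whose nodes are partitioned into observed nodes $O$, latent nodes $L$ and selection nodes $S$, with $|O|=p$. For $i,j\in O$ and $Z\subseteq O\setminus\{i,j\}$, write $i\perp j\mid Z$ if $i$ and $j$ are d-separated given $Z\cup S$. A *test* reveals whether one such statement holds. In other words, we assume faithfulness and exact tests. We use that d-separation satisfies the graphoid axioms (Pearl, 1988).

For $V\subseteq O$, the moral subgraph $\mathcal M_V$ joins $i,j\in V$ unless $i\perp j\mid V\setminus\{i,j\}$. A test is therefore a query for one edge of one moral subgraph. Let $\mathrm{ne}_V(v)$ be the set of neighbors of $v$ in $\mathcal M_V$, and let $\mathrm{ne}_V[v]=\mathrm{ne}_V(v)\cup v$. *Marginalizing* $v$ means passing from $V$ to $V\setminus v$. Inclusions between graphs refer to their edge sets.

For a permutation $\pi$ of $O$, the minimal IMAP $\mathcal D_\pi$ gives $v$ the parents $\mathrm{ne}_V(v)$, where $V$ is the prefix of $\pi$ ending at $v$ (Verma and Pearl, 1990). The *width* of $\pi$ is the maximum indegree of $\mathcal D_\pi$, and $d$ denotes the smallest width. Any DAG on $O$ that is an IMAP and has topological order $\pi$ contains $\mathcal D_\pi$. Hence $d$ is also the smallest maximum indegree of any IMAP. If $L=S=\emptyset$, Proposition 2 below shows that $d$ is the maximum indegree of $\mathcal D$.

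**Elimination graphs and treewidth.** For an undirected graph $\mathcal G$ and a node set $V$, the elimination graph $\mathcal E_V(\mathcal G)$ joins two nodes of $V$ if some path between them has no interior node in $V$. For $W\subseteq V$ we have $\mathcal E_W(\mathcal E_V(\mathcal G))=\mathcal E_W(\mathcal G)$. The treewidth $\mathrm{tw}(\mathcal G)$ is defined in the same way as $d$, with $\mathcal E_V(\mathcal G)$ in place of $\mathcal M_V$.

Equivalently, $\mathrm{tw}(\mathcal G)\le k$ if and only if $\mathcal G$ has a *tree decomposition* with bags of size at most $k+1$ (Bodlaender, 1998). This is a tree of node sets, called bags, in which every edge lies in a bag and the bags containing any given node form a nonempty subtree.

Let $\mathcal G_V$ be obtained by restricting $\mathcal D$ to $V\cup S$ and its ancestors, moralizing, and deleting $S$. The moralization criterion (Lauritzen et al., 1990) gives

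$$\mathcal M_V=\mathcal E_V(\mathcal G_V).\tag{1}$$

**Constraint-based algorithms.** The closest earlier work is on recursive causal discovery (Mokhtarian et al., 2021, 2024; Akbari et al., 2021). These methods scan nodes by increasing degree and marginalize the first one that passes a removability check, whose cost is exponential in the degree. Without hidden variables, they recover the Markov equivalence class with $O(p^2+pd^22^d)$ tests, and $\Omega(p^2+pd2^d)$ tests are necessary for that task. Theorem 1 shows that the check can be omitted without increasing the maximum indegree.

Shiragur et al. (2024) learn a coarsening of the DAG with polynomially many tests. Franquesa Monés et al. (2026) learn its equivalence class with $p^{O(s)}$ tests, where $s$ is the size of the largest undirected clique of the essential graph, and prove a lower bound of $2^{\Omega(s)}$. We know of no earlier trade-off between tests and indegree under selection.

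**Finding sparse IMAPs.** Minimizing the number of edges of an IMAP is NP-hard in general (Bouckaert, 1994). Minimizing the number of parameters is NP-hard already for faithful distributions with latent variables, even with an independence oracle and at most three parents per node (Chickering et al., 2004). Theorem 1 applies to this same class of distributions. Minimum-degree orderings have been used as heuristics by Solus et al. (2021) and Oh et al. (2026).

## 3 Theoretical Results

Let $A$ be the set of observed ancestors of $S$. Fix a permutation $\tau$ of $O$ that lists $A$ first and lists ancestors before their descendants. Our algorithms know neither $A$ nor $\tau$.

We first collect the effects of marginalization. Parts (a) and (b) adapt the Markov boundary update of Mokhtarian et al. (2021) and the zero-fill property of maximal nodes in Squires et al. (2020).

**Proposition 1.** *Let $V\subseteq O$.*

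*(a) If $v\in V$ and $u\in V\setminus\mathrm{ne}_V[v]$, then $\mathrm{ne}_{V\setminus v}(u)=\mathrm{ne}_V(u)$. Thus, among the remaining nodes, marginalizing $v$ can only change pairs inside $\mathrm{ne}_V(v)$.*

*(b) If the $\tau$-last node $t$ of $V$ is not in $A$, then $\mathrm{ne}_V[t]$ is a clique of $\mathcal M_V$, and $\mathcal M_{V\setminus t}\subseteq\mathcal M_V$.*

*(c) $\mathcal E_{V\cap A}(\mathcal M_A)=\mathcal M_{V\cap A}\subseteq\mathcal M_V$.*

*Proof.* (a) Let $j\in V\setminus\{u,v\}$ and $Z=V\setminus\{u,v,j\}$, so that $u\perp v\mid Z\cup j$. If $u\perp j\mid Z\cup v$, then intersection gives $u\perp\{j,v\}\mid Z$. If $u\perp j\mid Z$, then contraction gives the same statement. By weak union and decomposition, that statement implies both $u\perp j\mid Z\cup v$ and $u\perp j\mid Z$, so these two are equivalent.

(b) The node $t$ has no proper descendant in $V\cup S$. Its neighbors in $\mathcal G_V$ are therefore parents of $t$, and they are pairwise adjacent. Two paths into $t$ can thus be joined while bypassing $t$. By (1), $\mathrm{ne}_V[t]$ is a clique. The inclusion now follows from (a).

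(c) We have $\mathcal G_{V\cap A}=\mathcal G_A$, so (1) gives the equality. For the inclusion, marginalize the nodes of $V\setminus A$ in decreasing $\tau$-order and apply (b). ∎

**Causal families.** Let $V_{\le t}$ consist of the nodes of $V$ that come no later than $t$ in $\tau$.

**Definition 1.** The *causal family* of $t\in V\setminus A$ over $V$ is $C_V(t)=\mathrm{ne}_{V_{\le t}}[t]$.

Without hidden variables, $C_O(t)$ consists of $t$ and its parents. With latent variables, it consists of $t$ and its Markov blanket in the ordered local Markov property (Richardson, 2003). The next proposition shows that no permutation can break up a causal family.

**Proposition 2.** *The optimal width $d$ is the maximum of $\mathrm{tw}(\mathcal M_A)$ and the numbers $|C_O(t)|-1$ for $t\notin A$.*

*Proof.* List $A$ in an order attaining $\mathrm{tw}(\mathcal M_A)$, and then the other nodes in $\tau$-order. By Proposition 1(c), this permutation has the stated width.

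Now let $\pi$ be any permutation. Applying Proposition 1(c) to its prefixes shows that its width is at least $\mathrm{tw}(\mathcal M_A)$. Fix $t\notin A$, and put $V=O_{\le t}$ and $C=C_O(t)$. Let $v$ be the $\pi$-last node of $C$, and let $W$ be the prefix of $\pi$ ending at $v$. Then $C\subseteq V\cap W$.

By Proposition 1(a), marginalizing the nodes of $V\setminus W$ from $V$ leaves the neighbors of $t$ unchanged. Hence $C=\mathrm{ne}_{V\cap W}[t]$, which is a clique of $\mathcal M_{V\cap W}$ by Proposition 1(b). The nodes of $W\setminus V$ follow $t$ in $\tau$, so repeated use of Proposition 1(b) gives $\mathcal M_{V\cap W}\subseteq\mathcal M_W$. Therefore $C\subseteq\mathrm{ne}_W[v]$, and $v$ has at least $|C|-1$ parents in $\mathcal D_\pi$. ∎

**Safe eliminations.** A node of small degree need not be a sink, and marginalizing it can enlarge other causal families. However, as in arc reversal (Shachter, 1986), every family that changes stays inside the neighborhood of that node.

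**Proposition 3.** *Suppose $V$ is reached from $O$ by repeatedly marginalizing a node of degree at most $d$ in the current moral subgraph. Then $|C_V(t)|\le d+1$ for all $t\in V\setminus A$. In particular, if $V\not\subseteq A$, some node of $V\setminus A$ has degree at most $d$ in $\mathcal M_V$.*

*Proof.* The bound holds for $O$ by Proposition 2. Suppose it holds for $V$, and let $v$ have degree at most $d$ in $\mathcal M_V$. Fix $t\in V\setminus(A\cup v)$ and put $W=V_{\le t}$.

If $v\notin\mathrm{ne}_W(t)$, then $C_{V\setminus v}(t)=C_V(t)$. This is immediate when $v\notin W$ and follows from Proposition 1(a) otherwise.

If $v\in\mathrm{ne}_W(t)$, then $\mathrm{ne}_W[t]\subseteq\mathrm{ne}_W[v]$ by Proposition 1(b). By Proposition 1(a), any neighbor that $t$ gains is also a neighbor of $v$. Hence

$$C_{V\setminus v}(t)\subseteq\mathrm{ne}_W(v)\subseteq\mathrm{ne}_V(v),$$

where the last inclusion follows from repeated use of Proposition 1(b). This family has at most $d$ nodes, which completes the induction.

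For the final claim, take the $\tau$-last node of $V$. ∎

Proposition 3 does not control the treewidth term in Proposition 2. The following example shows that this term can increase.

**Example 1.** Let $O=\{x_1,x_2,x_3,y_1,y_2,h,t\}$, and let $t$ have parents $x_1,x_2,x_3$. Give the pair $y_1y_2$, and each of the pairs $x_iy_1$, $x_iy_2$, $x_ih$, its own common child in $S$. Then $A=O\setminus t$ and $d=3$. In $\mathcal M_O$, the nodes $h$ and $t$ have the same three neighbors and zero fill. If we marginalize $h$ and then $t$, the remaining five nodes form a clique, which forces width 4.

## 4 Method

**The MD algorithm.** We use MD in the form considered by Squires et al. (2020). Starting from $V=O$, it marginalizes a node of minimum degree in $\mathcal M_V$, places it in the last free position, and repeats. Unlike the classical rule for Cholesky decomposition, this version accounts for removed edges as well as fill.

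**Theorem 1.** *Suppose $S=\emptyset$, with $L$ arbitrary. Under any tie-breaking rule, MD finds a permutation of width $d$, together with its minimal IMAP, using at most $\binom p2+p\binom d2$ tests.*

*Proof.* Here $A=\emptyset$. By induction and Proposition 3, a node of degree at most $d$ is available at every step, so MD always picks such a node. Its neighbors at that step are its parents in the output. Computing $\mathcal M_O$ takes $\binom p2$ tests, and by Proposition 1(a) each update takes at most $\binom d2$. ∎

**Protecting nodes.** Under selection, low-degree eliminations may consume nodes like $h$ in Example 1. We detect this afterwards, by checking whether restoring a few marginalized nodes removes an edge. If it does, we protect those nodes and start again. We call the result the *Protected Minimum-Degree* (PMD) algorithm.

> **Algorithm 1: PMD with depth $w$ and threshold $k$**
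>
> 1. Set $U=\emptyset$.
> 2. Set $R=O$. While some $v\in R\setminus U$ has degree at most $k$ in $\mathcal M_R$, marginalize it from $R$.
> 3. Search for an edge $a-b$ of $\mathcal M_R$ and a set $Z\subseteq O\setminus R$, with $|Z|\le w$, such that $a$ and $b$ are nonadjacent in $\mathcal M_{R\cup Z}$. If there is one, choose $Z$ of minimum size, add its nodes to $U$, and return to line 2.
> 4. Output an ordering of $R$ attaining $\mathrm{tw}(\mathcal M_R)$, followed by the nodes marginalized in the last pass, in reverse order.

Since $d$ is unknown, *PMD with depth $w$* runs Algorithm 1 for $k=0,\dots,p-1$ and keeps an output of smallest width. Each restart enlarges $U$, because $U\subseteq R$ and $Z\ne\emptyset$. There are thus at most $p+1$ passes per threshold.

**Example 2.** Run Algorithm 1 on Example 1 with $w=1$ and $k=3$. The first pass marginalizes $h$ and $t$ and then stops. Restoring $h$ removes the edge $x_1-x_2$, so $h$ is protected. The second pass marginalizes every other node, beginning with $t$ and one of the $x_i$. The output has width 3.

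**Theorem 2.** *For arbitrary $L$ and $S$, PMD with depth $w$ returns a permutation of width at most*

$$d+\frac{d(d+1)}{w+1}.$$

*If $w\ge d$, the width is exactly $d$.*

Step 1 of the proof uses a version of the fact that minimal separators consist of ancestors (Spirtes et al., 1995). Step 4 interpolates between two known arguments: replacing a hyperedge by its nodes in a tree decomposition (Kolaitis and Vardi, 2000), and joining nodes that are linked by many disjoint paths (Bodlaender, 2003).

*Proof.* It suffices to consider the threshold $k=d$.

*Step 1: every pass ends with $R\subseteq A$.* If $U\subseteq A$, this follows from Proposition 3. Suppose line 3 then finds $a$, $b$ and $Z$. By Proposition 1(c), $a$ and $b$ are also nonadjacent in $\mathcal M_{R\cup(Z\cap A)}$. Minimality gives $Z\subseteq A$, so $U\subseteq A$ is preserved.

From now on, consider the last pass. Each marginalized node has at most $d$ parents in the output. For $W\subseteq R$, Proposition 1(c) gives $\mathcal M_W=\mathcal E_W(\mathcal M_R)$, so each node of $R$ has at most $\mathrm{tw}(\mathcal M_R)$ parents. It remains to bound this treewidth.

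*Step 2: marginalized components have small boundaries.* For $x\in A\setminus R$, let $\Gamma$ be the component of $x$ in the graph obtained from $\mathcal M_A$ by deleting $R$. Let $\partial x$ be the set of nodes of $R$ adjacent to $\Gamma$ in $\mathcal M_A$. Let $v$ be the last node of $\Gamma$ to be marginalized. Every node of $\partial x$ is joined to $v$ by a path with interior in $\Gamma\setminus v$. By Proposition 1(c), all of them were neighbors of $v$ when it was marginalized. Hence

$$|\partial x|\le d.\tag{2}$$

*Step 3: fill edges are supported by many paths.* Let $a-b$ be an edge of $\mathcal M_R$ that is not in $\mathcal M_A$. Since line 3 found nothing, $a-b$ is an edge of $\mathcal M_{R\cup Z}=\mathcal E_{R\cup Z}(\mathcal M_A)$ for every $Z\subseteq A\setminus R$ with $|Z|\le w$. Apply Menger's theorem to the subgraph of $\mathcal M_A$ induced by $(A\setminus R)\cup\{a,b\}$. It gives $w+1$ paths from $a$ to $b$ whose interiors are nonempty, disjoint, and contained in $A\setminus R$. Each interior node $x$ satisfies $a\in\partial x$.

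*Step 4: few nodes are added to each bag.* By Proposition 2, $\mathcal M_A$ has a tree decomposition with bags of size at most $d+1$. Let $T_a$ be the subtree of bags containing $a$ in this decomposition.

For each edge $a-b$ of $\mathcal M_R$ with $T_a$ and $T_b$ disjoint, add $a$ to every bag on the shortest tree path from $T_a$ to $T_b$, including its ends. Then delete $A\setminus R$ from all bags. The bags containing any node of $R$ still form a subtree, and every edge of $\mathcal M_R$ now lies in a bag. We have obtained a tree decomposition of $\mathcal M_R$.

Let $X$ be an original bag on the tree path for $a-b$. This edge is not in $\mathcal M_A$, so Step 3 applies. The interior of each of the $w+1$ paths is connected and is adjacent to both $a$ and $b$. The bags that meet this interior therefore form a subtree that meets both $T_a$ and $T_b$, and such a subtree contains $X$. Thus $X$ contains at least $w+1$ nodes $x\in A\setminus R$ with $a\in\partial x$.

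By (2), there are at most $d(d+1)$ pairs $(x,a)$ with $x\in X\setminus R$ and $a\in\partial x$. Each node added to $X$ accounts for at least $w+1$ of them. So at most $d(d+1)/(w+1)$ nodes are added to $X$, which proves the bound.

Finally, suppose $w\ge d$. The first bag on any such tree path would contain $a$ and at least $d+1$ other nodes, which is impossible. Nothing is added in this case, and $\mathrm{tw}(\mathcal M_R)\le d$. ∎

### 4.1 Runtime

**Proposition 4.** *For $w\ge1$, PMD with depth $w$ uses $O(p^{w+4})$ tests.*

*Proof.* There are $O(p^2)$ passes over all thresholds. In each pass, line 2 uses $O(p^3)$ tests and line 3 uses $O(p^{w+2})$. Computing the widths of the $p$ outputs takes $O(p^3)$ further tests. ∎

Line 4 needs no tests, but it solves an NP-hard problem (Arnborg et al., 1987). This is unavoidable for an exact method: giving each edge of an undirected graph a selected common child makes $d$ equal to its treewidth. To obtain polynomial time for fixed $w$, one can use the algorithm of Feige et al. (2008), which finds a decomposition of width $O(k\sqrt{\log k})$ in a graph of treewidth $k\ge2$. This multiplies the bound of Theorem 2 by $O(\sqrt{\log(d+2)})$. MD needs no such step and runs in polynomial time.

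## 5 Lower Bounds

In this section, $d$ is a known upper bound on the optimal width, and algorithms have unlimited computation. Every instance can be realized by a Gaussian distribution that is faithful to $\mathcal D$ and conditioned on $X_S=0$.

### 5.1 With Selection

We hide a few copies of the node $h$ from Example 1 among many copies of $t$. They can then be detected only by conditioning on exactly the right set. Hiding an independence behind one conditioning set is also the basis of the lower bounds of Zhang et al. (2024) and Franquesa Monés et al. (2026).

**Definition 2.** Let $\mathcal K$ be an undirected graph on a set $K$, let $N_1,\dots,N_m\subseteq K$, and let $s\ge1$. The graph $\mathcal K^\star$ adds, for each $i$, a set of $s$ new nodes called *hubs*, each adjacent exactly to $N_i$. The graph $\mathcal K^\triangle$ instead makes each $N_i$ a clique.

**Proposition 5.** *Suppose $\mathrm{tw}(\mathcal K^\star)\le d$ and $|N_i|\le d$ for all $i$. Let $q\ge s$ and $p\ge|K|+mq$. For every randomized algorithm making at most $Q$ tests, there is an instance with $p$ observed nodes, no latent nodes and optimal width at most $d$ on which*

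$$\Pr\big[\text{the output has width less than }\mathrm{tw}(\mathcal K^\triangle)\big]\le m(Q+1)\Big/\binom qs.$$

*Proof.* Let $O$ consist of $K$, disjoint sets $P_1,\dots,P_m$ of size $q$, and isolated nodes. Choose a uniformly random $s$-subset $H_i$ of each $P_i$ to serve as the hubs for $N_i$. In $\mathcal D$, the endpoints of each edge of $\mathcal K^\star$ have their own common child in $S$, and each node of $P_i\setminus H_i$ has parent set $N_i$. There are no other edges. Listing the nodes of $\mathcal K^\star$ first, in an optimal order, gives width at most $d$.

Let $\mathcal B$ be the graph on $O$ consisting of $\mathcal K^\triangle$ and all edges between $P_i$ and $N_i$, for each $i$. It does not depend on the hubs. We claim that

$$\mathcal M_V=\mathcal E_V(\mathcal B)\quad\text{whenever }V\cap P_i\ne H_i\text{ for all }i.\tag{3}$$

The edges of $\mathcal G_V$ are those of $\mathcal K^\star$, together with a clique on $N_i\cup x$ for each $x\in(V\cap P_i)\setminus H_i$. Thus $\mathcal G_V\subseteq\mathcal B$, and (1) gives one inclusion.

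Conversely, consider an edge of $\mathcal E_V(\mathcal B)$ and a shortest path witnessing it. Nodes of $P_i$ have complete neighborhoods in $\mathcal B$, so none is interior to this path. Each edge of the path that belongs to $\mathcal K$ or meets some $P_i$ is therefore in $\mathcal G_V$. Every other edge lies inside some $N_i$. If $V$ meets $P_i\setminus H_i$, this edge is also in $\mathcal G_V$. Otherwise $V\cap P_i\subsetneq H_i$, and we can reroute the edge through a hub outside $V$. This proves (3).

Fix the algorithm's random choices, and run it for at most $Q$ tests with answers given by the graphs $\mathcal E_V(\mathcal B)$. The tested sets $V$ and the prefixes of the output meet $P_i$ in at most $Q+1$ different sets of size $s$. Except with probability $m(Q+1)/\binom qs$, none of these equals $H_i$, for any $i$. In that case, (3) shows that the run on $\mathcal D$ is identical and that its output has width at least $\mathrm{tw}(\mathcal B)\ge\mathrm{tw}(\mathcal K^\triangle)$. Averaging gives a fixed choice of hubs with the stated bound. ∎

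**Theorem 3.** *Fix $d\ge3$ and let $p\to\infty$. For every randomized algorithm, the following hold with probability $1-o(1)$ on suitable instances of optimal width at most $d$.*

*(a) If it makes $o(p^{w+1})$ tests, for an integer $0\le w\le(d-3)/2$, then its output has width at least*

$$\frac d2\left\lfloor\frac{d+1}{w+2}\right\rfloor-1.$$

*(b) If it makes $o(p^{d-2})$ tests, then its output has width at least $d+1$.*

*Proof.* We apply Proposition 5 with $q=\lfloor(p-|K|)/m\rfloor$, so that $\binom qs=\Theta(p^s)$.

(a) Put $s=w+1$ and $m=\lfloor(d+1)/(s+1)\rfloor\ge2$. Let $K$ be the cells of an array with $m$ rows and $d$ columns. Let $\mathcal K$ consist of a clique on each column, and let $N_i$ be row $i$. Take one bag per column, containing that column and all hubs. These bags have size $m(s+1)\le d+1$, so $\mathrm{tw}(\mathcal K^\star)\le d$.

The graph $\mathcal K^\triangle$ joins cells in a common row or column. Its treewidth is at least $md/2-1$. This bound is known (see Lucena, 2007; Harvey and Wood, 2018), and we include a proof.

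View the cells as the edges of the complete bipartite graph on rows and columns. Given an elimination ordering, follow the spanning subgraph formed by the eliminated cells. Let $v$ be the first cell whose elimination creates a component with more than $m/2$ rows. It joins two components $\Gamma_1$ and $\Gamma_2$. Let $\Gamma_3$ consist of all other rows and columns.

Each of the three parts has at most $m/2$ rows. Hence at least $md/2$ cells have their row and column in different parts. None of these was eliminated before $v$, and each has an end in $\Gamma_1\cup\Gamma_2$. Each is therefore equal to $v$ or joined to $v$ by a path whose interior is already eliminated. So $v$ has degree at least $md/2-1$ when it is eliminated.

(b) Put $m=1$ and $s=d-2$. Let $K=N_1\cup\{y_1,y_2\}$ with $|N_1|=d$, and let $\mathcal K$ contain exactly the edges that meet $\{y_1,y_2\}$. Bags consisting of the hubs, $y_1$, $y_2$ and one node of $N_1$ show that $\mathrm{tw}(\mathcal K^\star)\le d$. The graph $\mathcal K^\triangle$ is complete on $d+2$ nodes and has treewidth $d+1$. ∎

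Theorems 2 and 3, with the trivial lower bound $d$, show that the best guarantee from $O(p^{w+4})$ tests is $\Theta(d+d^2/w)$ for all $w\ge1$, with absolute constants. In the range $1\ll w\ll d$, it lies between $(\frac12-o(1))\,d^2/w$ and $(1+o(1))\,d^2/w$. Letting $d$ grow with $p$ determines the approximation ratio.

**Corollary 1.** *For every fixed integer $c\ge5$, the best worst-case ratio of output width to optimal width achievable under selection with $O(p^c)$ tests is $\Theta(\sqrt p)$.*

*Proof.* If the optimal width is $d$, PMD with depth 1 has width at most $\min\{p,\ d+d(d+1)/2\}=O(d\sqrt p)$.

For the lower bound, use the array from Theorem 3(a) with $s=2c+2$ and $q=d=\lfloor\sqrt p\rfloor$. For large $p$ we have $|K|+mq=2md\le p$. The probability in Proposition 5 is $O(d\cdot d^{2c}/d^{2c+2})=o(1)$. Outside that event, the ratio is at least $m/2-1/d=\Omega(\sqrt p)$. ∎

### 5.2 Without Selection

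The number of tests used by MD cannot be improved deterministically, even when all variables are observed. The proof is in Appendix A.

**Theorem 4.** *Let $1\le d\le p/2$ and $L=S=\emptyset$. Every deterministic algorithm that returns an IMAP of smallest maximum indegree, for all DAGs of maximum indegree at most $d$, makes $\Omega(p^2+pd^2)$ tests in the worst case.*

## 6 Discussion

We determined, up to constant factors, the maximum indegree that can be guaranteed with a polynomial budget of tests. Latent confounding adds no difficulty, since MD is exact for every $d$. Selection adds a treewidth computation, and it also adds an obstacle that no amount of computation overcomes: ancestors of the selection variables can be hidden among ordinary sinks. The resulting lower bounds apply to every method that sees only independence tests, including RFD.

An IMAP of optimal width need not have the fewest edges or follow the causal order. Our results also assume exact tests, and the lower bounds do not cover algorithms that use the numerical entries of a covariance matrix. We leave open finite-sample guarantees, the factor of two in the leading constant of the trade-off, and the additive constant in the exponent of $p^{d\pm O(1)}$.

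## References

- Akbari, S., Mokhtarian, E., Ghassami, A., and Kiyavash, N. (2021). Recursive causal structure learning in the presence of latent variables and selection bias. *NeurIPS*.
- Arnborg, S., Corneil, D. G., and Proskurowski, A. (1987). Complexity of finding embeddings in a k-tree. *SIAM J. Algebraic Discrete Methods*.
- Bodlaender, H. L. (1998). A partial k-arboretum of graphs with bounded treewidth. *Theoretical Computer Science*.
- Bodlaender, H. L. (2003). Necessary edges in k-chordalisations of graphs. *J. Combinatorial Optimization*.
- Bouckaert, R. R. (1994). Properties of Bayesian belief network learning algorithms. *UAI*.
- Chickering, D. M., Heckerman, D., and Meek, C. (2004). Large-sample learning of Bayesian networks is NP-hard. *JMLR*.
- Feige, U., Hajiaghayi, M., and Lee, J. R. (2008). Improved approximation algorithms for minimum weight vertex separators. *SIAM J. Computing*.
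- Franquesa Monés, M., Zhang, J., and Uhler, C. (2026). On the number of conditional independence tests in constraint-based causal discovery. arXiv:2603.21844.
- Harvey, D. J. and Wood, D. R. (2018). The treewidth of line graphs. *J. Combinatorial Theory B*.
- Kolaitis, P. G. and Vardi, M. Y. (2000). Conjunctive-query containment and constraint satisfaction. *J. Computer and System Sciences*.
- Lauritzen, S. L., Dawid, A. P., Larsen, B. N., and Leimer, H.-G. (1990). Independence properties of directed Markov fields. *Networks*.
- Lucena, B. (2007). Achievable sets, brambles, and sparse treewidth obstructions. *Discrete Applied Mathematics*.
- Mokhtarian, E., Akbari, S., Ghassami, A., and Kiyavash, N. (2021). A recursive Markov boundary-based approach to causal structure learning. arXiv:2010.04992.
- Mokhtarian, E., Elahi, S., Akbari, S., and Kiyavash, N. (2024). Recursive causal discovery. arXiv:2403.09300.
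- Oh, S., Oh, S.-Y., and Park, G. (2026). Relaxed sparsest-permutation formulation for causal discovery at scale. arXiv:2605.05568.
- Pearl, J. (1988). *Probabilistic Reasoning in Intelligent Systems*. Morgan Kaufmann.
- Raskutti, G. and Uhler, C. (2018). Learning directed acyclic graph models based on sparsest permutations. *Stat*.
- Richardson, T. (2003). Markov properties for acyclic directed mixed graphs. *Scandinavian J. Statistics*.
- Shachter, R. D. (1986). Evaluating influence diagrams. *Operations Research*.
- Shiragur, K., Zhang, J., and Uhler, C. (2024). Causal discovery with fewer conditional independence tests. *ICML*.
- Solus, L., Wang, Y., and Uhler, C. (2021). Consistency guarantees for greedy permutation-based causal inference algorithms. *Biometrika*.
- Spirtes, P., Meek, C., and Richardson, T. (1995). Causal inference in the presence of latent variables and selection bias. *UAI*.
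- Squires, C., Amaniampong, J., and Uhler, C. (2020). Efficient permutation discovery in causal DAGs. arXiv:2011.03610.
- Verma, T. and Pearl, J. (1990). Causal networks: semantics and expressiveness. *Uncertainty in Artificial Intelligence 4*.
- Zhang, J., Shiragur, K., and Uhler, C. (2024). Membership testing in Markov equivalence classes via independence query oracles. arXiv:2403.05759.

# Supplementary Material

## A Proof of Theorem 4

On the empty DAG, the algorithm must return the empty graph. If it never tests some pair $i,j$, it returns the same graph when the only edge is $i\to j$, which is incorrect. So $\binom p2$ tests are needed. It remains to prove the bound $\Omega(pd^2)$ for $d\ge16$.

### A.1 One block

Put $m=\lfloor d/8\rfloor$. A block has $d+1+m$ nodes, split into sets $I_0$ and $I_1$ of size $2m$ each and a set $J$ of size $d+1-3m>5m$. Write $I=I_0\cup I_1$.

An instance is given by distinct nodes $v_1,\dots,v_m\in J$ and sets $Y_\ell\subseteq I_{\ell\bmod2}$ with $|Y_\ell|=\ell$. Order the block as $I$, then the other nodes of $J$, then $v_1,\dots,v_m$. Take the complete DAG in this order and delete all edges from $Y_\ell$ to $v_\ell$. Its maximum indegree is $d$.

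**The end of the permutation is forced.** For $j<m$, the node $v_{j+1}$ is a common child of $v_j$ and every node of $Y_j$. Hence, in the moral subgraph on the $d+1+\ell$ nodes up to $v_\ell$, the only missing edges are those between $v_\ell$ and $Y_\ell$. For $\ell\ge2$, every other node of this subgraph has degree at least $d+\ell-1>d$. By downward induction, every permutation of width at most $d$ ends with $v_2,\dots,v_m$.

**The independence statements.** A test with conditioning set $Z$ returns independence if and only if, for some $\ell$, its pair is $\{v_\ell,b\}$ and

$$b\in Y_\ell,\qquad I\setminus Y_\ell\subseteq Z,\qquad J\setminus Z=\{v_\ell,\dots,v_m\}.\tag{S.1}$$

Sufficiency follows from the local Markov property. For necessity, the pair must be nonadjacent, so it is $\{v_\ell,b\}$ with $b\in Y_\ell$. If $\ell<m$, then $Z$ must avoid the common child $v_{\ell+1}$ and its descendants. Also, $Z$ must contain every parent of $v_\ell$ that is adjacent to $b$. Any other parent is a node $v_j$ with $b\in Y_j$, and parity gives $j\le\ell-2$. Then $v_{j+1}$ is a parent of $v_\ell$ adjacent to $b$, so it lies in $Z$. The path $b\to v_{j+1}\leftarrow v_j\to v_\ell$ now forces $v_j\in Z$.

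### A.2 The adversary

The adversary works in phases $\ell=m,\dots,1$. During phase $\ell$, the pairs $(v_j,Y_j)$ with $j>\ell$ are fixed. Put $F=\{v_{\ell+1},\dots,v_m\}$.

For a test $(v,b,Z)$ with $v\in J$ and $b\in I$, call $T=J\setminus(Z\cup v)$ its *tail*. Call such a test *open* if $F\subseteq T$ and $|T|<m$. By (S.1), the fixed choices determine the answer to every test that is not open, and the adversary gives that answer. It answers open tests with dependence. A phase ends when $2m^2$ of the tests asked so far are open.

Suppose at most $2m^2$ past tests are open. Call $v\in J\setminus F$ *eligible* if it is the first entry of at most $m$ of them. Since $|J\setminus F|>4m$, at least $2m$ nodes are eligible. For any eligible $v$, we can set $v_\ell=v$ and choose $Y_\ell$ to avoid every $b$ that is paired with $v$ in an open test. After this choice, an open test remains open only if its tail contains $v$. By (S.1), all other previously open tests were correctly answered with dependence. The number of open tests does not increase, so repeating this step extends any eligible choice to an instance consistent with all answers.

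Each open tail has fewer than $m$ nodes. Some eligible node therefore lies in at most $2m^2\cdot m/(2m)=m^2$ open tails, and the adversary ends the phase by choosing such a node. Each phase thus requires at least $m^2$ new tests. The algorithm cannot stop during a phase $\ell\ge2$, since different eligible choices force different permutations. It must make at least $(m-1)m^2$ tests in the block.

Finally, take $\lfloor p/(d+1+m)\rfloor\ge p/(4d)$ disconnected blocks, and leave the remaining nodes isolated. Nodes in different components are always independent. A test within a block depends only on that block and on the part of $Z$ inside it, so the adversary can act in each block separately. Any topological order of a correct output has width at most $d$ on every block. The total number of tests is therefore at least

$$\frac p{4d}(m-1)m^2=\Omega(pd^2).\qquad∎$$
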